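# Instance-Optimal Partial Backups for Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Seuken and Zilberstein made memory-bounded dynamic programming polynomial in the number of observations by backing up only the likeliest ones. They bounded the resulting error by $T^2(1-\varepsilon)(R_{\max}-R_{\min})$, where $1-\varepsilon$ is the probability left out. We give a polynomial-time backup whose error bound is always less than half of this and is also controlled by the distance of the observation model from low rank. The new bound can be zero when $1-\varepsilon$ is close to one. We prove a converse for every observation model: no small backup can have worst-case loss much below that distance. Consequently our backup is within a factor $O(\sqrt{maxTrees})$ of the best backup of any fixed size, even one designed for the model with unlimited computation.

## 1 Introduction

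Finite-horizon decentralized POMDPs (DEC-POMDPs) are NEXP-complete [Bernstein *et al.*, 2000]. Memory-Bounded Dynamic Programming (MBDP) reaches long horizons by keeping only $m=maxTrees$ policy trees per agent at each level [Seuken and Zilberstein, 2007a]. Its backup is exponential in the number of observations. Improved MBDP (IMBDP) therefore branches on only $k=maxObs$ observations [Seuken and Zilberstein, 2007b]. The main theorem of that paper bounds the error due to these partial backups by $T^2(1-\varepsilon)\Delta R$, where $\Delta R=R_{\max}-R_{\min}$.

That bound is uninformative for a sensor with many comparably likely readings. It also leaves open what the best partial backup for a given sensor can achieve. We address both points with one parameter, the *rank defect* $\alpha_k$, which measures the distance of the observation probabilities from rank $k$.

- **Error bound (Theorem 1).** There is a backup whose total error is at most
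$$\frac{T(T-1)}2\,\Delta R\cdot\min\{1-\varepsilon,\ O(\sqrt m)\,\alpha_k\}.$$
It runs in polynomial time for fixed $k$, $m$ and number of agents (Theorem 2).
- **Converse (Theorem 3).** For every observation model, a backup with at most $e^{k/32}$ trees per action has worst-case loss at least a constant times the rank defect.
- **Instance optimality (Theorem 4).** For each fixed $K$, we can match the best backup with $K$ trees per action, up to a factor $O(\sqrt m)$ and a small additive tolerance. We need only a logarithmic factor more trees.

The constants in the error bounds do not depend on $k$, the horizon, or the numbers of states, actions and observations. Like the original theorem, our results concern the error caused by backups and do not bound the error caused by discarding trees.

## 2 Related Work

The closest successor of IMBDP is MBDP with observation compression [Carlin and Zilberstein, 2008]. It merges observations into $k$ classes according to the value lost and reports an error bound online. It considers $m^k$ assignments of subtrees, so our converse applies to it. Later algorithms solve the backup at a belief point by branch and bound [Dibangoye *et al.*, 2009] or by local optimization [Wu *et al.*, 2010]. The former has no polynomial time bound, and the latter has no error bound. Kumar and Zilberstein [2010] proved that this point-based problem is NP-hard and gave a multiplicative approximation whose ratio depends on $m$.

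A two-agent point-based backup is essentially a two-prover game. Additive approximation schemes are known for dense instances and independent questions [Frieze and Kannan, 1999; Aaronson *et al.*, 2014], and for graphs with few large eigenvalues [Barak *et al.*, 2011; Oveis Gharan and Trevisan, 2013]. These solve one game under a structural assumption. A backup must supply trees for all histories at once, and our guarantee is relative to the best backup for an arbitrary model.

Our tools have several sources:

- Grouping observations by their best subtree follows Hoey and Poupart [2005], and enumerating such groupings in fixed dimension follows Onn and Schulman [2001].
- Our reweighting combines Grothendieck factorization (see [Tropp, 2009]) with determinant optimization in the style of Lewis [1978]. See [Ullrich, 2026] for determinant methods that compare widths of general operators.
- The converse uses the Gaussian counting idea of Figiel *et al.* [1977] and the divergence of a convex projection, as in [Meyer and Woodroofe, 2000].
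- Lemma 3 combines maximal volumes [Goreinov and Tyrtyshnikov, 2001] with Maurey's sampling argument [Pisier, 1981].

## 3 Backups in Decentralized POMDPs

**Definition 1 (DEC-POMDP)** A problem has $n$ agents, finite sets of states $S$, actions $A_i$ and observations $\Omega_i$, an initial belief $b^0$ and a horizon $T$. Joint action $\vec a$ in state $s$ produces state $s'$ and joint observation $\vec o$ with probability $P(s',\vec o\mid s,\vec a)$. The reward is $R(s,\vec a,s')\in[R_{\min},R_{\max}]$. Each agent acts on its own observation history.

The model of [Seuken and Zilberstein, 2007b] is the case $P(s'|s,\vec a)\,O(\vec o|\vec a,s)$.

Bottom-up planning starts from the depth-one trees $Q_i^1=A_i$. At level $t$ it selects a nonempty set $Sel_i^t\subseteq Q_i^t$ of at most $m\ge2$ trees. We number these $1,\dots,m$, with repetition if needed. A tree of depth $t+1$ is then a root action together with a *branch map* $f:\Omega_i\to[m]$. A backup chooses a set $Q_i^{t+1}$ of such trees. The planner returns the best joint policy in $Q^T$.

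**Definition 2 (Backup Error)** For sets $Q=(Q_i)$ of depth-$t$ trees, let $U(Q)$ be the highest value at $b^0$ of a horizon-$T$ joint policy whose subtrees for the last $t$ steps all lie in $Q$. Thus $U(Q^1)$ is the optimal value and $U(Q^T)$ is the value returned. Their difference is
$$\sum_{t=1}^{T-1}\big[U(Q^t)-U(Sel^t)\big]+\sum_{t=1}^{T-1}\big[U(Sel^t)-U(Q^{t+1})\big].$$
The second sum is the *backup error*.

All terms are nonnegative, and full backups have zero backup error. If no tree is discarded, the backup error is the whole gap to the optimum, which is the comparison made in the original proof.

At each level IMBDP picks sets $O_i\subseteq\Omega_i$ of size at most $k$. For each root action it includes one extension of every map $O_i\to[m]$. We write $\varepsilon$ for a lower bound on $\Pr(\vec o\in\prod_iO_i)$ that holds at each level, after every joint history and joint action.

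This is the property that the original proof uses. The original formula for $\varepsilon$ optimizes the sets separately for each joint history, which is not sufficient. For example, let agent 1 learn a random $w\in\{\pm1\}^N$ one bit at a time, and then let agent 2 learn a random index $y$ one bit at a time. Agent 1 next observes $y$ and must announce $w_y$. Every joint history has at most two possible next observations, yet agent 1 needs all $2^N$ branch maps.

## 4 The Low-Rank MBDP Algorithm

### 4.1 Motivation for a New Parameter

Keeping $k$ observations replaces a matrix of probabilities by one with $k$ nonzero rows. This is a very special approximation of rank $k$. We allow all approximations of that rank and measure their error in a weaker norm.

Let $B$ be a finite set of beliefs whose convex hull contains every belief reachable by a joint history. The point masses on $S$ are always a valid choice. Fix an agent $i$ and an action $a_i$. A *situation* is a pair $z=(b,a_{-i})\in Z=B\times A_{-i}$. Its *observation matrix* is
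$$M_z\big(o_i,(s',o_{-i})\big)=\sum_s b(s)\,P(s',\vec o\mid s,\vec a).$$
For a distribution $\beta$ on $Z$, let $M_\beta=[\beta_zM_z]_{z\in Z}$, with the blocks placed side by side.

**Definition 3 (Rank Defect)** Write $\|E\|_{\infty\to1}=\max_{\|w\|_\infty\le1}\|Ew\|_1$. For $k\ge1$ define
$$\tau_k(M)=\min_{\operatorname{rank}L\le k}\|M-L\|_{\infty\to1},\qquad \alpha_k(i,a_i)=\sup_\beta\tau_k(M_\beta),\qquad \alpha_k=\sum_i\max_{a_i}\alpha_k(i,a_i).$$

The approximation may depend on $\beta$. In particular, $\tau_k(M_\beta)$ is at most the probability outside the $k$ observations that are likeliest under $\beta$.

The value of attaching each subtree to each observation is described by a *payoff table* $X=M_\beta W$. Here and below, $W$ has $m$ columns and entries in $[-1,1]$. The set $\mathcal X$ of payoff tables is convex: it is the convex hull of the tables $M_zW$.

**Definition 4 (Loss)** For a branch map $f$ and a nonempty family $\mathcal F$ of branch maps,
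$$\operatorname{reg}(f,X)=\sum_o\Big[\max_qX(o,q)-X(o,f(o))\Big],\qquad \operatorname{loss}(\mathcal F)=\max_{X\in\mathcal X}\min_{f\in\mathcal F}\operatorname{reg}(f,X).$$

We give tables the norm $\|X\|=\sum_o\max_q|X(o,q)|$. Regret is positively homogeneous and 2-Lipschitz in this norm. The *greedy map* of $X$ sends $o$ to the first maximizer of $X(o,\cdot)$, and it has zero regret on $X$.

### 4.2 The Improvement: Low-Rank Backups

Let $M$ be a matrix, with its zero rows and columns set aside. *Weights* are strictly positive probability vectors $\mu$ on the rows and $\nu$ on the columns. Put $M^{\mu\nu}=D_\mu^{-1/2}MD_\nu^{-1/2}$, where $D_\mu=\operatorname{diag}(\mu)$. With singular values $\sigma_1\ge\sigma_2\ge\cdots$, define
$$\pi_j(M)=\inf_{\mu,\nu}\prod_{l\le j}\sigma_l(M^{\mu\nu}),\qquad \rho_d(M)=\frac{\pi_{d+1}(M)}{\pi_d(M)}.$$
Let $L(M)$ be a matrix of rank at most $d$ such that, for some weights,
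$$\sigma_1\big((M-L(M))^{\mu\nu}\big)\le2\rho_d(M).$$
Lemma 1 shows how to find one. If $\operatorname{rank}M\le d$, we set $\rho_d(M)=0$ and $L(M)=M$.

Let $\operatorname{Greedy}(L)$ be the set of greedy maps of all tables whose columns lie in the column space of $L$. The algorithm uses
$$d=200k,\qquad r=dm,\qquad \ell=(r+1)^6,$$
and the grid $\mathcal G$ of distributions on $Z$ whose entries are multiples of $1/(3\ell)$.

---

**Algorithm 1: Low-Rank MBDP**

1. For each agent $i$ and action $a_i$, compute $\mathcal F_{i,a_i}=\bigcup_{\gamma\in\mathcal G}\operatorname{Greedy}(L(M_\gamma))$.
2. Set $Q_i^1=A_i$.
3. For $t=1,\dots,T-1$ and each agent $i$:
   - Select $Sel_i^t\subseteq Q_i^t$ by any rule, such as the MBDP heuristics.
   - Put in $Q_i^{t+1}$ every tree $(a_i,f)$ with $f\in\mathcal F_{i,a_i}$.
   - Add the trees of the IMBDP partial backup of $Sel_i^t$.
4. Return the best joint policy in $Q^T$.

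---

## 5 Theoretical Analysis

### 5.1 Error Bound

**Theorem 1.** *For every DEC-POMDP and every selection rule, the backup error of Algorithm 1 is at most*
$$\frac{T(T-1)}2\,(R_{\max}-R_{\min})\cdot\min\big\{1-\varepsilon,\ 1280\sqrt m\,\alpha_k\big\}.$$

We start with two elementary facts. Write $|\cdot|$ for the Euclidean norm of a vector. Cauchy–Schwarz gives $\|D_\mu^{1/2}x\|_1\le|x|$ and $\|X\|\le\|D_\mu^{-1/2}X\|_F$. Also $\|D_\nu^{1/2}W\|_F\le\sqrt m$. Hence, for all weights,
$$\|E\|_{\infty\to1}\le\sigma_1(E^{\mu\nu}),\qquad \|EW\|\le\sqrt m\,\sigma_1(E^{\mu\nu}).\tag{1}$$

Next, let $V$ be a subspace of dimension at most $j$ in a normed space. Its unit sphere has a $\frac12$-net of at most $5^j$ points. Their norming functionals form a set $\Phi$ in the dual unit ball with $\|v\|\le2\max_{\phi\in\Phi}\phi(v)$ on $V$. (If $V=0$, take $\Phi=\{0\}$.) Thus, for every $x$ and every $v\in V$,
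$$\|x\|\le3\|x-v\|+2\max_{\phi\in\Phi}\phi(x).\tag{2}$$

We also use the standard bound $\sigma\sqrt{2\ln K}$ on the expected maximum of $K$ centered subgaussian variables with variance proxy $\sigma^2$.

**Lemma 1.** *Let $\operatorname{rank}M>d\ge1$.*

*(a) We have $\tau_d(M)\le\rho_d(M)$. The matrix $L(M)$ exists, and for rational $M$ a rational choice is computable in polynomial time.*

*(b) There are weights and a singular value decomposition $M^{\mu\nu}=\sum_l\sigma_lu_lv_l^\top$ with $\theta:=\sigma_d\ge\rho_d(M)$ and the following property. For some $p_l\in[0,1]$, with $p_l=1$ when $\sigma_l>\theta$ and $p_l=0$ when $\sigma_l<\theta$, every row $o$ and column $y$ satisfy*
$$\sum_lp_lu_l(o)^2=d\mu_o,\qquad \sum_lp_lv_l(y)^2=d\nu_y.\tag{3}$$

**Proof:** Weights are at most one, so $\sigma_l(M^{\mu\nu})\ge\sigma_l(M)$. Moreover $\sigma_1(M^{\mu\nu})\ge|M(o,y)|/\sqrt{\mu_o\nu_y}$. For $j\le d+1$, the product defining $\pi_j$ therefore has compact sublevel sets and a positive minimum. For rational $M$, all weights at a minimizer are at least $2^{-\mathrm{poly}}$, where poly is a polynomial in the input length.

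(a) At a minimizer for $\pi_{d+1}$, the first $d$ singular values have product at least $\pi_d$, so $\sigma_{d+1}\le\rho_d$. Truncating the decomposition and applying (1) proves that $L(M)$ exists and that $\tau_d\le\rho_d$. In the same way, weights within a factor $3/2$ of the minimum give $\sigma_{d+1}\le\frac32\rho_d$.

To find such weights, write $\mu\propto e^{\bar\mu}$ and $\nu\propto e^{\bar\nu}$. The product of the top $j$ singular values is the spectral norm of the $j$th exterior power. The spectral norm is log-convex in the logarithms of diagonal scalings (compare [Sezginer and Overton, 1990]). Indeed, for positive diagonal $D,D'$, the number $\sigma_1(D^{1/2}ND'^{1/2})^2$ is the spectral radius of $N^\top DND'$, so it is at most $\sigma_1(N)\sigma_1(DND')$. Normalizing the weights contributes the log-convex factor $(\sum e^{\bar\mu_o}\sum e^{\bar\nu_y})^{j/2}$.

The logarithm of the objective is thus convex and Lipschitz in $(\bar\mu,\bar\nu)$, with a minimizer in a box of polynomial side. The ellipsoid method finds the required weights in polynomial time [Grötschel *et al.*, 1988]. Since $\rho_d\ge\sigma_{d+1}(M)\ge2^{-\mathrm{poly}}$, it suffices to compute the factors of the truncation to polynomially many bits.

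(b) For an even integer $\kappa$, minimize over weights the smooth function
$$F_\kappa=\Big(\sum_{|I|=d}\ \prod_{l\in I}\sigma_l^\kappa\Big)^{1/\kappa}.$$
Draw $I$ with probability proportional to its summand, and let $p_l=\Pr(l\in I)$, so that $\sum_lp_l=d$. The gradient of $\log F_\kappa$ with respect to the matrix is $\sum_{\sigma_l>0}(p_l/\sigma_l)u_lv_l^\top$. The derivative of $M^{\mu\nu}$ with respect to $\bar\mu_o$ is $-\frac12(e_oe_o^\top-\mu_o\mathrm{Id})M^{\mu\nu}$. Stationarity gives the first identity in (3). The second is symmetric.

The minimizers lie in a common compact set, because $\prod_{l\le d}\sigma_l\le F_\kappa\le F_2$. Let $\kappa\to\infty$ along a subsequence on which the weights, the decomposition and the law of $I$ converge. The ratio $F_\kappa/\prod_{l\le d}\sigma_l$ tends to one uniformly, so the limit weights attain $\pi_d$. Hence $\sigma_d\ge\sigma_{d+1}\ge\pi_{d+1}/\pi_d$. The limit law charges only sets $I$ of maximal product, which gives the stated values of $p_l$. □

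The next lemma produces bounded payoffs that no small set of responses handles well. It drives both the error bound and its converse.

**Lemma 2.** *For every $M$ and $d\ge1$ there is a random vector $w$, with entries in $[-1,1]$, such that*
$$\mathbb E\|Mw\|_1\ge0.16\,\rho_d(M),\qquad \mathbb E\max_{\phi\in\Phi}\langle\phi,Mw\rangle\le\frac{\rho_d(M)}3\sqrt{\frac{2\ln|\Phi|}d}$$
*for every finite nonempty set $\Phi$ of vectors with entries in $[-1,1]$.*

**Proof:** If $\rho_d=0$, take $w=0$. Otherwise use Lemma 1(b). Complete the $v_l$ to an orthonormal basis, with $\sigma_l=p_l=0$ for the added vectors. Define
$$\Sigma=\sum_lp_lv_lv_l^\top,\qquad \Gamma=\sum_l\max\{1,\sigma_l/\theta\}\,v_lv_l^\top,\qquad C=\theta^{-1}M^{\mu\nu}\Gamma^{-1}.$$
Then
$$\Gamma\succeq\mathrm{Id},\qquad \Gamma(\mathrm{Id}-\Sigma)\Gamma=\mathrm{Id}-\Sigma\succeq0,\qquad \sigma_1(C)\le1,\qquad C\Sigma C^\top=\sum_lp_lu_lu_l^\top.$$

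Let $h(g)$ be the Euclidean projection of $g$ onto the polytope $\{3\Gamma D_\nu^{1/2}w:\|w\|_\infty\le1\}$. Define $w=w(g)$ by $h=3\Gamma D_\nu^{1/2}w$. The map $h$ is odd and 1-Lipschitz. It satisfies $|h|^2\le\langle g,h\rangle$, because the polytope contains $0$. Also
$$Mw=\tfrac\theta3D_\mu^{1/2}Ch.\tag{4}$$
Take $g\sim N(0,\Sigma/d)$, so that $\mathbb E|g|^2=1$. We claim that
$$\mathbb E|g-h|^2\le1/10.\tag{5}$$

Let $J=\{y:|w_y|<1\}$, and let $E_J$ have the coordinate vectors of $J$ as columns. For Lebesgue-almost every $g$, the derivative $\nabla h$ is the orthogonal projection onto the directions of the smallest face containing $h$. That is,
$$\nabla h=\Gamma E_J(E_J^\top\Gamma^2E_J)^{-1}E_J^\top\Gamma,$$
read as $0$ if $J$ is empty. Since $E_J^\top\Gamma^2E_J\succeq\mathrm{Id}$, identity (3) gives
$$\operatorname{tr}\big((\mathrm{Id}-\Sigma)\nabla h\big)=\operatorname{tr}\big((E_J^\top\Gamma^2E_J)^{-1}E_J^\top(\mathrm{Id}-\Sigma)E_J\big)\le|J|-d\,\nu(J).$$
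As $\operatorname{tr}\nabla h=|J|$, we get $\operatorname{tr}(\Sigma\nabla h)\ge d\,\nu(J)$. On the other hand,
$$\langle g,h\rangle\ge|h|^2\ge9\sum_y\nu_yw_y^2\ge9(1-\nu(J)).$$

Temporarily give $g$ the nonsingular covariance $\Sigma/d+\xi\,\mathrm{Id}$, with $\xi>0$. Gaussian integration by parts yields
$$\mathbb E\langle g,h\rangle=\mathbb E\operatorname{tr}\big((\Sigma/d+\xi\,\mathrm{Id})\nabla h\big)\ge\mathbb E\,\nu(J)\ge1-\tfrac19\mathbb E\langle g,h\rangle.$$
So $\mathbb E\langle g,h\rangle\ge9/10$, and this persists at $\xi=0$ by continuity. Now $|g-h|^2\le|g|^2-\langle g,h\rangle$ proves (5).

By (3), coordinate $o$ of $Cg$ is Gaussian with variance $\mu_o$. Hence $\mathbb E\|D_\mu^{1/2}Cg\|_1=\sqrt{2/\pi}$. From (4) and (5),
$$\mathbb E\|Mw\|_1\ge\tfrac\theta3\big(\sqrt{2/\pi}-1/\sqrt{10}\big)\ge0.16\,\theta.$$

Finally, write $g=(\Sigma/d)^{1/2}g_0$ with $g_0$ standard Gaussian. By (4), $\langle\phi,Mw\rangle$ is an odd function of $g_0$ with Lipschitz constant at most $\theta/(3\sqrt d)$. By Gaussian concentration it is centered and subgaussian with variance proxy $\theta^2/(9d)$. This proves both claims with $\theta$ in place of $\rho_d$. Multiplying $w$ by $\rho_d/\theta\le1$ completes the proof. □

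Apply (2) in $\ell_1$, with $x=Mw$ and $v=L^*w$, where $L^*$ attains $\tau_k(M)$. For $d=200k$, Lemma 2 gives
$$0.16\,\rho_d\le3\tau_k+\tfrac23\rho_d\sqrt{2\ln5/200}\le3\tau_k+0.085\,\rho_d.$$
Thus $\rho_d\le40\tau_k$. By (1),
$$\|M-L(M)\|_{\infty\to1}\le80\,\tau_k(M),\qquad \|(M-L(M))W\|\le80\sqrt m\,\tau_k(M).\tag{6}$$

This handles one mixture $\beta$. Different histories lead to different mixtures, and their low-rank approximations may use different subspaces. The next lemma shows that the grid $\mathcal G$ covers them all. Its resolution does not depend on $|Z|$ or on how small the rank defect is.

**Lemma 3.** *Let $\eta=80\sqrt m\,\alpha_k(i,a_i)$. For every $X\in\mathcal X$ there are $\gamma\in\mathcal G$ and $W'$ with $\|X-3L(M_\gamma)W'\|\le16\eta$. Consequently $\operatorname{loss}(\mathcal F_{i,a_i})\le32\eta$.*

**Proof:** Write $X=\sum_z\beta_zX_z$ with $X_z=M_zW_z$.

**Step 1: linear combinations.** Take a list of situations $z_j$, repetitions allowed, and positive numbers $\omega_j$ with sum $\omega$. There is a linear map $\Lambda$ of rank at most $r$ such that, for all real coefficients $c_j$,
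$$\Big\|\sum_jc_jX_{z_j}-\Lambda c\Big\|\le\omega\,\eta\,\max_j\frac{|c_j|}{\omega_j}.\tag{7}$$
To see this, set $\beta'_z=\sum_{j:z_j=z}\omega_j/\omega$. The combination equals $M_{\beta'}N(c)$, where block $z$ of $N(c)$ is $W_z\sum_{j:z_j=z}c_j/\beta'_z$, or zero if $z$ is not listed. The entries of $N(c)$ are at most $\omega\max_j|c_j|/\omega_j$ in absolute value. Take $\Lambda c=L(M_{\beta'})N(c)$ and use (6). The range of $\Lambda$ has dimension at most $dm=r$.

If the $X_z$ span at most $r$ dimensions, Carathéodory's theorem writes $X$ as a convex combination of at most $r+1$ of them. In that case set $X'=X$ and go to Step 4.

**Step 2: a coarse projection.** Choose $Y_1,\dots,Y_r$ among the $X_z$, and functionals $\phi_1,\dots,\phi_r$ of norm at most one, to maximize $|\det(\phi_j(Y_l))|$. The maximum is positive. Let $\Pi Y=\sum_lc_l(Y)Y_l$ be the projection determined by $\phi_j(\Pi Y)=\phi_j(Y)$ for all $j$. We claim that, for every $z$,
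$$|c_l(X_z)|\le1,\qquad \|X_z-\Pi X_z\|\le(r+1)^2\eta.\tag{8}$$

The first inequality is Cramer's rule. For the second, let $Y_0=X_z$ and suppose $e=\|Y_0-\Pi Y_0\|>0$. Let $\phi_0$ be a norming functional of this residual, and form $G=(\phi_j(Y_l))_{j,l=0}^r$. By the Schur complement formula, $|\det G|$ is $e$ times the maximal determinant. Every $r\times r$ minor of $G$ is at most that maximum in absolute value. Hence all entries of $G^{-1}$ are at most $1/e$ in absolute value.

Apply (7) to $Y_0,\dots,Y_r$ with all $\omega_j=1$. Choose $c\in\ker\Lambda$ with $\|c\|_\infty=1$. Then $\|Gc\|_\infty\le(r+1)\eta$, so $1=\|G^{-1}Gc\|_\infty\le(r+1)^2\eta/e$. This proves (8). Some residual is nonzero, so it also shows that $\eta>0$.

**Step 3: sampling the residual.** Draw $z_1,\dots,z_\ell$ independently from $\beta$. Let $\bar X$ be the average of the $X_{z_j}$, and put
$$X'=\bar X+\Pi(X-\bar X).$$
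Symmetrization with independent signs $\chi_j$ gives $\mathbb E\|X-X'\|\le2\,\mathbb E\|H\|$, where
$$H=\frac1\ell\sum_j\chi_j(X_{z_j}-\Pi X_{z_j})=\frac1\ell\sum_j\chi_jX_{z_j}-\sum_l\bar c_lY_l,\qquad \bar c_l=\frac1\ell\sum_j\chi_jc_l(X_{z_j}).$$

Condition on the $z_j$. By (8), $\mathbb E|\bar c_l|\le\ell^{-1/2}$. Apply (7) with weight $1/\ell$ on each sample and $1/r$ on each $Y_l$. This gives a table $H'$, lying in a subspace of dimension at most $r$ that does not depend on the signs, with
$$\mathbb E\|H-H'\|\le2\eta\,\mathbb E\Big(1+r\sum_l|\bar c_l|\Big)\le2\eta\,(1+r^2/\sqrt\ell)\le2.01\,\eta.$$
Here we used $r\ge400$. For the set $\Phi$ that (2) associates with this subspace, (8) and Hoeffding's lemma give
$$\mathbb E\max_{\phi\in\Phi}\phi(H)\le(r+1)^2\eta\sqrt{2r\ln5/\ell}\le0.1\,\eta.$$
By (2), $\mathbb E\|H\|\le6.23\,\eta$. Removing the conditioning, $\mathbb E\|X-X'\|\le12.5\,\eta$.

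Also $\mathbb E\sum_l|c_l(X-\bar X)|\le r/\sqrt\ell<0.01$. Since $12.5/13+0.01<1$, Markov's inequality gives a sample with
$$\|X-X'\|\le13\eta,\qquad \sum_l|c_l(X-\bar X)|\le1.$$

**Step 4: moving to the grid.** Split each term $cX_z$ of $X'$ into $\lceil\ell|c|\rceil$ terms of the form $uX_z/\ell$ with $|u|\le1$. There are at most $3\ell$ terms in either case. Pad to exactly $3\ell$ with terms having $u=0$.

Let $\gamma\in\mathcal G$ be the empirical distribution of their situations. Then $X'=3M_\gamma W'$, where $W'_z$ is $W_z$ times the mean of the numbers $u$ belonging to $z$, or zero if there are none. By (6), replacing $M_\gamma$ with $L(M_\gamma)$ adds at most $3\eta$ to the distance.

The greedy map of $3L(M_\gamma)W'$ belongs to $\mathcal F_{i,a_i}$. Its regret on $X$ is at most $32\eta$. □

**Proof of Theorem 1:** Fix $t$ and a joint policy attaining $U(Sel^t)$. We give two ways to move its depth-$(t+1)$ subtrees into $Q^{t+1}$.

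First, replace each such subtree by an IMBDP tree with the same root action and the same branches on $O_i$. Execution changes only if the joint observation at step $T-t$ is outside $\prod_iO_i$. This costs at most $(1-\varepsilon)\,t\Delta R$.

Second, change the agents one at a time. Consider a positive-probability history of agent $i$ of length $T-t-1$, followed by the subtree $(a_i,f)$. Condition also on the other agents' histories. This fixes their root actions and branch maps, and gives a belief in the convex hull of $B$.

The value of the last $t$ steps, as a function of $(s',o_{-i})$ and agent $i$'s next subtree, lies in $[tR_{\min},tR_{\max}]$. The conditional expected total reward therefore has the form
$$\text{constant}+\frac{t\Delta R}2\sum_oX(o,f(o)),\qquad X\in\mathcal X,$$
where neither the constant nor $X$ depends on $f$. Since $\mathcal X$ is convex, this form survives averaging over the other agents' histories.

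Replace $f$ by the best member of $\mathcal F_{i,a_i}$ for this table. Do so at all of agent $i$'s histories of this length, choosing arbitrarily at those of probability zero. The histories are disjoint events, so the total cost is at most $\frac{t\Delta R}2\max_{a_i}\operatorname{loss}(\mathcal F_{i,a_i})$. After all agents have been changed,
$$U(Sel^t)-U(Q^{t+1})\le\frac{t\Delta R}2\sum_i\max_{a_i}\operatorname{loss}(\mathcal F_{i,a_i}).\tag{9}$$
By Lemma 3 this is at most $1280\sqrt m\,\alpha_k\,t\Delta R$. Take the smaller of the two bounds and sum over $t=1,\dots,T-1$. □

For a backup at a single belief point, the grid is unnecessary.

**Corollary 1.** *Fix a belief $b$. For each joint action $\vec a$, let $M^i_{b,\vec a}$ be agent $i$'s observation matrix, and give that agent the maps $\operatorname{Greedy}(L(M^i_{b,\vec a}))$. The best resulting joint tree of depth $t+1$ falls short of the best one in the full backup, at $b$, by at most*
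$$80\sqrt m\;t\Delta R\,\max_{\vec a}\sum_i\tau_k(M^i_{b,\vec a}).$$

**Proof:** Start from the best joint tree of the full backup and replace its branch maps one at a time. By (6), agent $i$ has a map with regret at most $160\sqrt m\,\tau_k(M^i_{b,\vec a})$. Multiply by $t\Delta R/2$ and sum. □

### 5.2 Convergence

The original bound vanishes only when all possible observations are kept. Ours can vanish much earlier.

**Corollary 2.** *The rank defect is nonincreasing in $k$. The backup error is zero once $k\ge\operatorname{rank}[M_z]_{z\in Z}$ for every agent and action. In the model of [Seuken and Zilberstein, 2007b], if the agents' observations are independent given $(s,\vec a)$, then $k\ge|S|\max_i|A_{-i}|$ suffices, whatever the number of observations.*

**Proof:** Monotonicity follows from Definition 3. The rank of each $M_\beta$ is at most that of $[M_z]_z$, so the rank condition gives $\alpha_k=0$. Under independence, all columns lie in the span of the $|S||A_{-i}|$ marginal distributions of $o_i$ given $(s,\vec a)$. □

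### 5.3 Complexity Properties

**Theorem 2.** *For fixed $n$, $k$ and $m$, rational input, and polynomial-time selection heuristics, Algorithm 1 runs in time polynomial in $T$ and in the encoding length of the model and $B$.*

**Proof:** The grid has at most $|Z|^{3\ell}$ points, and Lemma 1 computes each $L(M_\gamma)$ in polynomial time.

The tables defining $\operatorname{Greedy}(L)$ form a space of dimension at most $r$. A greedy map is determined by the signs of the $|\Omega_i|\binom m2$ linear forms $X(o,q)-X(o,q')$. An arrangement of $h$ hyperplanes in dimension $r$ has at most $\sum_{j\le r}2^j\binom hj\le(2h+1)^r$ faces. So there are at most $(|\Omega_i|m^2+1)^r$ sign patterns. They can be listed by adding one form at a time and testing each extension by linear programming.

Each $Q_i^t$ thus has polynomial size. For fixed $n$, all joint trees can be evaluated at all states from the stored values of the previous level. The bit lengths of these values grow linearly in $t$. □

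### 5.4 Optimality

Fix an agent and an action. Let $\lambda_K^*$ be the smallest loss of any family of at most $K$ branch maps. There is no restriction on the form of this family or on the time needed to find it.

**Theorem 3.** *For every observation model and every $1\le K\le e^{k/32}$,*
$$\lambda_K^*\ge\alpha_k(i,a_i)/14.$$

**Proof:** Fix $\beta$, and take $w$ from Lemma 2 with $M=M_\beta$ and $d=k$. Let $W$ have first column $w$ and all other columns $-w$. For a branch map $f$, put $\phi_f(o)=1$ if $f(o)=1$, and $\phi_f(o)=-1$ otherwise. Then
$$\operatorname{reg}(f,MW)=\|Mw\|_1-\langle\phi_f,Mw\rangle.$$
For every family $\mathcal F$ of at most $K$ maps, Lemmas 2 and 1(a) give
$$\mathbb E\min_{f\in\mathcal F}\operatorname{reg}(f,MW)\ge\big(0.16-\tfrac1{12}\big)\rho_k(M)\ge\tau_k(M)/14.$$
Take the supremum over $\beta$. □

The law of $w$ does not depend on $\mathcal F$, so a backup cannot escape this bound by inspecting values. To make this concrete, round $w$ to a finite grid, which the slack in the constant permits. Consider a three-step problem with one active agent:

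1. The agent observes $w$.
2. A pair $(o,y)$ is drawn from $M_\beta$, and the agent observes $o$.
3. The agent chooses $q\in\{\pm1\}$ and earns $q\,w_y$.

If both depth-one trees are selected, any backup that returns at most $e^{k/32}$ depth-two trees has backup error at least $\tau_k(M_\beta)/14$ on this problem.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Fix $K,m\ge2$ and set $k=\lceil32\ln K\rceil$. For every observation model,*
$$\operatorname{loss}(\mathcal F_{i,a_i})\le C_0\sqrt m\,\lambda_K^*.$$
*Moreover, for rational input and $0<\xi<1$, one can compute a subfamily with*
$$\text{size}\le K\cdot\mathrm{poly}(m,\log K)\cdot\log\frac{2|\Omega_i||Z|}{\xi},\qquad \text{loss}\le C_0\sqrt m\,\lambda_K^*+6\xi,$$
*in time polynomial in the input length and $1/\xi$.*

**Proof:** Theorem 3 gives $\eta\le1120\sqrt m\,\lambda_K^*$, so the first claim follows from Lemma 3. For the second, we build a finite set of test tables and cover it greedily.

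Let $L=L(M_\gamma)$ with $\gamma\in\mathcal G$. By (6) and $\tau_k(M_\gamma)\le1$, the entries of $Lw$ lie in $[-81,81]$ whenever $\|w\|_\infty\le1$. Choose at most $d$ rows of $L$ that express every other row with coefficients in $[-1,1]$. A row basis of maximal volume has this property and can be found by enumeration.

Divide the possible values of these coordinates of $Lw$ into cells of side at most $\xi/(md|\Omega_i|)$. For each cell, use linear programming to find a $w$ with $\|w\|_\infty\le1$ that lands in it, if one exists. Two vectors in the same cell satisfy $\|L(w-w')\|_1\le\xi/m$.

Let $\mathcal N\subseteq\mathcal X$ consist of all tables $M_\gamma W$ whose matrix $W$ has these representatives as columns. Then
$$|\mathcal N|\le|Z|^{3\ell}\,(163\,md|\Omega_i|/\xi)^r.$$
By Lemma 3 and (6), each $X\in\mathcal X$ is within $19\eta+3\xi$ of $3X''$ for some $X''\in\mathcal N$.

Suppose a set $\mathcal R$ of tests remains uncovered. Some map $f^*$ in an optimal family has regret at most $\lambda_K^*$ on a subset of at least $|\mathcal R|/K$ tests. The mean of this subset lies in $\mathcal X$, so some $f\in\mathcal F_{i,a_i}$ has regret at most $32\eta$ on the mean. A map's payoff is linear in the table. Hence the average regret of $f$ on the subset is at most $\lambda_K^*+32\eta$. By Markov's inequality, $f$ has regret at most $2(\lambda_K^*+32\eta)$ on at least $|\mathcal R|/(2K)$ tests.

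In each round, choose the map in $\mathcal F_{i,a_i}$ whose $\lceil|\mathcal R|/(2K)\rceil$th smallest regret on $\mathcal R$ is least. Remove that many of its lowest-regret tests. This requires no knowledge of $\lambda_K^*$ and ends within $1+2K\ln|\mathcal N|$ rounds. The chosen maps have loss at most
$$6(\lambda_K^*+32\eta)+2(19\eta+3\xi)\le C_0\sqrt m\,\lambda_K^*+6\xi.\qquad\square$$

Inequality (9) holds for arbitrary families, so these subfamilies can be used in Algorithm 1.

## 6 Examples

Two sensor models show how far apart the old and new bounds can be.

**Fine-grained private sensors.** Suppose each agent has $N$ readings, none with probability above $2/N$, and the readings are independent as in Corollary 2. Then $1-\varepsilon\ge1-2k/N$, so the original bound is trivial for $T\ge2$ and large $N$. Our backup error is zero at a value of $k$ that does not depend on $N$.

**Correlated sensors with rare alarms.** Take a $g$-regular graph on $N$ vertices whose nontrivial eigenvalues are at most $3\sqrt g$ in absolute value. Two agents receive observations independently of states and actions. With probability $1-p$ they see the two ends of a random directed edge. With probability $p$ they both see the same uniformly random one of $N$ alarm symbols.

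Here $1-\varepsilon\ge1-k/N$. After normalization by its marginals, the joint observation matrix has at least $N$ singular values equal to one. Guarantees that need few large singular values are therefore of no help either.

Now replace the graph block by the constant matrix of the same mass, and delete the alarm block. By (1), this rank-one matrix is within $3/\sqrt g+p$ of the joint observation matrix. Every $M_\beta$ consists of scaled copies of the latter, with scales summing to one. Thus $\alpha_1\le2(p+3/\sqrt g)$. Already for $k=1$, the backup error is
$$O\big(\sqrt m\,(p+g^{-1/2})\,T^2\Delta R\big),$$
uniformly in $N$.

## 7 Conclusion

The rank defect determines how well a partial backup can do on a given observation model. It bounds the error of a polynomial-time backup from above, and it bounds the worst-case loss of every small backup from below. The resulting error bound is always less than half of the original one and can be smaller by an arbitrarily large factor.

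Several limitations remain. The constants and the degree of the polynomial are large, and the running time is exponential in $maxTrees$, unlike that of IMBDP. We have not implemented the algorithm. Optimality is proved for one backup against worst-case continuation values, and we do not claim that the factor $T^2$ is necessary for every sensor. We also do not know whether the factor $\sqrt m$ can be removed. Finally, the error caused by tree selection, which Seuken and Zilberstein also left open, is outside this analysis.
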